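# A sharp threshold for scalable spectral representations in network MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral representations express the local $Q$-functions of a network Markov decision process (MDP) in features whose number does not depend on the network size. At accuracy $\epsilon$, however, the known constructions use $\exp(\mathrm{poly}(1/\epsilon))$ features on bounded-degree graphs. We determine when this can be avoided. The deciding quantity is the *gain* $\rho$, the largest total one-step influence exerted on a single agent. For low-rank kernels, polynomially many features suffice in the worst case if and only if $\rho<1$. For every $\rho>1$, exponentially many are necessary, whatever the discount factor and although exponential decay holds. The same threshold appears for nonlinear dynamics with Gaussian noise, and for the optimal $Q$-functions of entropy-regularized control.

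Below the threshold, and with enough regularization, the globally optimal policy is $\epsilon$-close to a fixed log-linear combination of the optimal policies of subnetworks with $O(\log(1/\epsilon))$ agents. This yields an algorithm that learns a globally $\epsilon$-optimal local policy for $n$ agents with continuous states from $\mathrm{poly}(1/\epsilon)\log n$ transitions.

## 1 Introduction

Power grids, road networks and multi-zone buildings consist of many units that each interact with a few others. Network MDPs model such systems, and most scalable reinforcement learning (RL) methods for them rest on the *exponential decay property* [2, 3]. It says that agent $i$'s local $Q$-function is determined up to error $\epsilon$ by its $\kappa$-hop neighborhood $N_i^\kappa$, with $\kappa=O(\log(1/\epsilon))$. Chakraborty et al. [4] give policy-dependent certificates for this property. Zhang et al. [5] obtain global optimality for finite entropy-regularized problems, with a sample complexity exponential in $|N_i^\kappa|$.

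Large local spaces call for function approximation. In a single-agent linear MDP, a factorization of the kernel supplies features that represent the $Q$-function of every policy [7]. Ren, Zhang, Dai and Li [1] carried this idea to networks by factorizing the $\kappa$-hop kernel, and proved convergence to approximate stationary points. Wang et al. [6] refined their analysis. For factored MDPs, small bases have long been chosen by hand or by search [8], and weak-coupling expansions have been used for approximate planning [9].

These representations remove the dependence on $n$, but they are large. Local kernels of rank $d$ give $d^{|N_i^\kappa|}$ features in [1]. The random-feature bounds of [1, 6] are also exponential in $|N_i^\kappa|$. On a general bounded-degree graph, $|N_i^\kappa|$ is a power of $1/\epsilon$. This leads to the following question.

> *Which network MDPs have a representation of polynomial size, and does it suffice for globally optimal control?*

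**Our contribution.** We show that the worst-case number of features per agent has a phase transition at gain one.

| Functions represented | $\rho<1$ | $\rho>1$ |
|---|---|---|
| Local $Q$-functions, rank $d$ | $d^{\Theta(\log(1/\epsilon))}$ | $d^{(1/\epsilon)^{\Theta(1)}}$ |
| Local $Q$-functions, Gaussian noise | $\mathrm{poly}(1/\epsilon)$, any noise level | $2^{(1/\epsilon)^{\Omega(1)}}$, small noise |
| Optimal $Q$-functions, rank $d$ | $d^{O(\log(1/\epsilon))}$, temperature $\tau\ge\tau_0$ | $d^{(1/\epsilon)^{\Omega(1)}}$, any $\tau>0$ |

At $\rho=1$ the first row is already superpolynomial. The lower bounds apply to all linear features shared across policies or rewards, however they are designed or learned. The upper bounds replace one large ball by many small connected clusters. They lead to a polynomial algorithm for the global optimum that needs only one-hop coverage of the data (Theorem 4).

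Several ingredients are borrowed. Expanding over connected subsystems is the linked-cluster method [10]. Resumming such a series by analytic continuation follows Barvinok [11] and Patel and Regts [12]; see [13] for quantum dynamics. For Gibbs measures, mixing conditions are known to imply analyticity [14, 15]. Our lower bounds combine von Neumann's restoring gates [16] with a standard orthogonality argument for linear widths [17]. The main technical step is a bound on mixed differences *of all orders* that survives the Bellman operator, including its maximization. The closure argument of [5] is a first-order predecessor.

**Notations.** We write $[n]=\{1,\dots,n\}$ and $\operatorname{osc}f=\sup f-\inf f$. TV is total variation distance and $W_1$ is the Euclidean Wasserstein distance. For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum.

## 2 Problem Setup and Preliminaries

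**Network MDP.** Agents are the vertices of a graph $\mathcal G$ on $[n]$. The neighborhood $N_j$ contains $j$ and has size at most $\Delta$, and $N_U=\bigcup_{j\in U}N_j$. The local spaces $\mathcal S_j,\mathcal A_j$ are standard Borel. Transitions factorize as
$$P(ds'\mid s,a)=\prod_jP_j(ds'_j\mid s_{N_j},a_{N_j}).$$
Rewards satisfy $r_j(s_j,a_j)\in[0,1]$, and $\gamma\in(0,1)$. For a local policy $\pi=\prod_j\pi_j(\cdot\mid s_{N_j})$, let
$$Q_i^\pi(s,a)=\mathbb E\Big[\sum_{t\ge0}\gamma^tr_i(s_i(t),a_i(t))\,\Big|\,s(0)=s,\ a(0)=a\Big].$$
Policies of a larger fixed radius are covered by replacing $\mathcal G$ with one of its powers.

We study the two kinds of dynamics considered in [1].

* **Rank $d$.** Here $P_j=\sum_{l\le d}\phi_{j,l}(s_{N_j},a_{N_j})\,\mu_{j,l}$, with bounded features and finite signed measures. Let $A_{uj}$ and $B_{uj}$ be the largest TV changes of $P_u$ caused by changing only $s_j$ or only $a_j$. Let $F_{jk}$ be the largest TV change of $\pi_j$ caused by changing only $s_k$.
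* **Gaussian.** Here $\mathcal S_j=\mathbb R^D$, actions are Euclidean, and $s_j'=f_j(s_{N_j},a_{N_j})+N(0,\sigma^2I)$. Let $A_{uj}$ and $B_{uj}$ be the Lipschitz constants of $f_u$ in $s_j$ and in $a_j$. Let $F_{jk}$ be the $W_1$-Lipschitz constant of $\pi_j$ in $s_k$. A constant $R\ge1$ bounds $\|f_j\|$, $\|a_j\|$ and $B_{uj}$.

In both cases the **gain** of $\pi$ is $\|A+BF\|_\infty$. The TV version of this Dobrushin-type matrix appears in [4]. In the Gaussian case all constants may depend on $D,R,\sigma$.

**Regularized control.** Fix reference distributions $\pi_j^\circ$ and a temperature $\tau>0$, and let $r=\sum_jr_j$. As in [5], the benchmark is the best product policy in which every agent observes the *global* state:
$$V^\pi(s)=\mathbb E\sum_{t\ge0}\gamma^t\Big[r(s(t),a(t))-\tau\sum_j\mathrm{KL}\big(\pi_j(\cdot\mid s(t))\,\|\,\pi_j^\circ\big)\Big],\qquad V^*=\sup_\pi V^\pi.$$
Put $Q^*=r+\gamma PV^*$. The corresponding soft maximum is
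$$(\mathcal MQ)(s)=\sup_{p=\otimes_jp_j}\Big\{\mathbb E_{a\sim p}Q(s,a)-\tau\sum_j\mathrm{KL}(p_j\|\pi_j^\circ)\Big\}.\tag{1}$$
For a maximizer $p$, the *logit* of agent $i$ is $q_i(s,a_i)=\mathbb E_{a_{-i}\sim p_{-i}}Q(s,a)$. We call the dynamics *$(\rho,\beta)$-bounded* if all row and column sums of $A$ are at most $\rho$, and those of $B$ are at most $\beta>0$.

**Definition 1 (Feature complexity).** For a family $\mathcal Q$ of functions of $(s,a)$, let $m_\epsilon(\mathcal Q)$ be the least dimension of a linear space that approximates every member within $\epsilon$ in sup norm. Define
$$m^{\rm eval}(\epsilon,\rho)=\sup\, m_\epsilon\{Q_i^\pi:\pi\text{ has gain at most }\rho\},$$
$$m^{\rm opt}(\epsilon,\rho)=\sup\,\tfrac1n\, m_\epsilon\{(Q^*-r)/n:\text{all choices of }r_1,\dots,r_n\}.$$
The first supremum is over all networks in the class, of any size, and all agents $i$. The second is over all $(\rho,\beta)$-bounded networks in the class and all reference distributions. The approximating space may depend arbitrarily on the dynamics.

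## 3 Spectral representations from small subnetworks

Fix a reference state $s^\circ$. The **subnetwork** $U\subseteq[n]$ is the MDP in which agents in $U$ keep their kernels and every other agent $j$ moves to $s_j^\circ$. A superscript $U$ denotes its value functions and logits. The integral in its Bellman equation involves only $\bigotimes_{j\in U}P_j$. In the rank-$d$ case this gives
$$Q_i^{\pi,U}-r_i,\ \ Q^{*,U}-r\ \in\ \operatorname{span}\phi_U,\qquad\phi_U:=\bigotimes_{j\in U}\phi_j.\tag{2}$$

Let $\mathcal G^2$ join agents at distance at most two. Let $\mathcal C_{i,L}$ be the set of *clusters*, the sets $U$ with $|U|\le L$ for which $U\cup\{i\}$ is connected in $\mathcal G^2$. Each $U\cup\{i\}$ is the range of a lazy walk of length $2L$ from $i$, so $|\mathcal C_{i,L}|\le2\Delta^{4L}$. Our features are $r_i$ and the $\phi_U$ with $U\in\mathcal C_{i,L}$. In the Gaussian case we replace $\phi_U$ by the monomials of degree $O(L)$ in $(f_j)_{j\in U}$.

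**Proposition 1 (Cluster expansion of local $Q$-functions).** *Let $\rho<1$. There are $C=C(\Delta,\rho)$ and weights $\omega_{i,U}$ with $\sum_U|\omega_{i,U}|\le2(2\Delta^4)^L$ such that every policy of gain at most $\rho$ satisfies*
$$\Big\|Q_i^\pi-\sum_{U\in\mathcal C_{i,L}}\omega_{i,U}Q_i^{\pi,U}\Big\|_\infty\le\frac{Ce^{-L/C}}{1-\gamma}.$$
*The weights are explicit, and depend only on the graph, $L$ and the class parameters.*

The error decays exponentially in the *number of agents* in a cluster. Truncation to a ball gives exponential decay only in the radius. The next theorem shows that this improvement stops exactly at gain one.

**Theorem 1 (Threshold for local $Q$-functions).** *Fix $\Delta\ge5$, $\gamma\in(0,1)$ and $\rho>0$. There are $c,C,\epsilon_0>0$ such that the following hold in the rank-$d$ class for all $d\ge2$ and $\epsilon\le\epsilon_0$.*

*(a) If $\rho<1$, then $d^{c\log(1/\epsilon)}\le m^{\rm eval}\le d^{C\log(1/\epsilon)}$.*

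*(b) If $\rho=1$, then $m^{\rm eval}\ge2^{c\log^2(1/\epsilon)}$.*

*(c) If $\rho>1$, then $d^{\epsilon^{-c}}\le m^{\rm eval}\le d^{\epsilon^{-C}}$.*

*In the Gaussian class, $m^{\rm eval}\le\epsilon^{-C}$ if $\rho<1$, for every $\sigma>0$. If $\rho>1$ and $\sigma\le\sigma_0(\rho)$, then $m^{\rm eval}\ge2^{\epsilon^{-c}}$.*

The threshold does not involve $\gamma$. For $1<\rho<1/\gamma$, the discounted locality certificate of [4] holds, yet there is no small linear representation. Part (c) also shows that the construction of [1] is optimal above the threshold, up to the power of $1/\epsilon$.

The optimal policy is not local and its gain is not known in advance, so Proposition 1 does not apply to it. It nevertheless has an expansion of the same form. In the rank-$d$ class set
$$\tau_0=\frac{300\,\Delta\,\beta(1+\beta)}{(1-\rho)^3}.$$
In the Gaussian class set $\tau_0=C_0\beta(1+\beta)$, with a suitable $C_0=C_0(\Delta,\rho,R,\sigma)$. Neither value depends on $n$, $\gamma$ or $d$.

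**Proposition 2 (Cluster expansion of the optimal policy).** *Let the dynamics be $(\rho,\beta)$-bounded with $\rho<1$, and let $\tau\ge\tau_0$. Every subnetwork, including the whole network, has a unique optimal policy, with $\pi_i^{*,U}\propto\pi_i^\circ\exp(q_i^{U}/\tau)$. There are weights as in Proposition 1 and $C=C(\Delta,\rho,\beta,\tau)$ such that, for all $i$ and $s$,*
$$\operatorname{osc}\Big(q_i^{[n]}(s,\cdot)-\sum_{U\in\mathcal C_{i,L}}\omega_{i,U}\,q_i^U(s,\cdot)\Big)\le Ce^{-L/C}.$$

**Theorem 2 (Threshold for optimal $Q$-functions).** *Fix $\Delta\ge5$ and $\gamma,\rho,\beta,\tau$. The following hold for all $d\ge2$ and all sufficiently small $\epsilon$.*

*(a) If $\rho<1$ and $\tau\ge\tau_0$, then $m^{\rm opt}\le d^{C\log(1/\epsilon)}$ in the rank-$d$ class, and $m^{\rm opt}\le\epsilon^{-C}$ in the Gaussian class.*

*(b) If $\rho>1$, then $m^{\rm opt}\ge d^{\epsilon^{-c}}$ in the rank-$d$ class, however large $\tau$ is.*

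The upper bounds are proved in Appendices A.1–A.5, and the lower bounds in Appendix A.6.

## 4 Algorithms

We now work in the rank-$d$ class. The features and rewards are known, $\|\phi_j\|_2\le1$, and the measures $\mu_j$ are unknown. We observe i.i.d. transitions $(x,y)$, where $x=(s,a)\sim\nu$ and $y\sim P(\cdot\mid x)$.

**Assumption 1 (One-hop coverage).** For every $j$, $\Sigma_j:=\mathbb E_\nu[\phi_j\phi_j^\top]\succeq\lambda_0I$ with $\lambda_0>0$.

The covariance of $\phi_U$ under $\nu$ may be singular. We get around this by splicing together independent transitions, one for each member of $U$.

**Algorithm 1 (run by each agent $i$).** The parameters are $L,H,M_s$. Data batches are shared by all agents and clusters.

1. **Feature generation.** List $\mathcal C_{i,L}$ and compute its weights. Form the empirical covariances $\hat\Sigma_j$ from $M_s$ transitions.
2. **Subnetwork iteration.** For each $U\in\mathcal C_{i,L}$, start from $\hat V_0=0$. In round $h=1,\dots,H$, take $M_s$ fresh groups of $L$ transitions. In group $m$, give each $j\in U$ its own transition $(x^{m,j},y^{m,j})$. Set
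$$\hat w_h=\frac1{M_s}\sum_m\hat V_{h-1}\big((y_j^{m,j})_{j\in U}\big)\bigotimes_{j\in U}\hat\Sigma_j^{-1}\phi_j(x^{m,j}),\qquad\hat Q_h^U=\tilde r+\gamma\langle\phi_U,\hat w_h\rangle.$$
   * For evaluation, $\tilde r=r_i$, and $\hat V_h(s_U)$ is the $\pi$-average of $\hat Q_h^U$ at $(s_U,s^\circ_{-U})$.
   * For control, $\tilde r=\sum_{j\in N_U\cup\{i\}}r_j$, and $\hat V_h(s_U)=(\mathcal M\hat Q_h^U)(s_U,s^\circ_{-U})$.
3. **Recombination.** For evaluation, output $\hat Q_i=\sum_U\omega_{i,U}\hat Q_H^U$. For control, let $\hat q_i^U$ be the logit of $\hat Q_H^U$, and output
$$\hat\pi_i(\cdot\mid s)\propto\pi_i^\circ\exp\Big(\frac1\tau\sum_U\omega_{i,U}\,\hat q_i^U(s,\cdot)\Big).$$

For $\epsilon,\delta\in(0,1/2]$, we use $L=\Theta(\log\frac1{(1-\gamma)\epsilon})$ and a total sample size of
$$N=\big((1-\gamma)\epsilon\big)^{-C\log(2/\lambda_0)}\log(2n/\delta).$$
The constant $C$ depends only on $\Delta,\rho$, and for control also on $\beta,\tau$. Appendix A.7 specifies $H$ and $M_s$ and proves the next two theorems.

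### 4.1 Policy evaluation error

**Theorem 3.** *Suppose Assumption 1 holds and $\pi$ has gain at most $\rho<1$. With probability at least $1-\delta$, Algorithm 1 with $N$ transitions gives $\max_i\|\hat Q_i-Q_i^\pi\|_\infty\le\epsilon$.*

### 4.2 Policy optimization error and main convergence result

**Theorem 4.** *Suppose Assumption 1 holds, the dynamics are $(\rho,\beta)$-bounded with $\rho<1$, and $\tau\ge\tau_0$. With probability at least $1-\delta$, Algorithm 1 with $N$ transitions returns a $(2L+1)$-hop policy satisfying*
$$\tfrac1n\big(V^*(s)-V^{\hat\pi}(s)\big)\le\epsilon\qquad\text{for every }s.$$
*If $|\mathcal A_j|\le\bar A$ for all $j$, then training and each policy call take at most $N\cdot((1-\gamma)\epsilon)^{-C\log(2d\bar A)}$ arithmetic operations per agent.*

**Remark (A temperature of order $\beta$ is needed).** Take a cubic graph with binary states and actions, uniform $\pi_j^\circ$, and $r_j=s_j$. For $\beta\le2$, let $s_j'=1$ with probability $\beta/2$ times the fraction of neighbors whose action differs from $a_j$. These dynamics are $(0,\beta)$-bounded. The actions of an $\epsilon$-optimal policy cut, in discounted expectation, a fraction of edges within $2(\tau\log2+\epsilon)/(\gamma\beta)$ of the maximum. Max-Cut is APX-hard on cubic graphs [18]. So for some absolute $c>0$, no polynomial-time algorithm covers $\tau\le c\gamma\beta$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

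## 5 Conclusion

Exponential decay makes spectral representations independent of the network size, but it does not make them small. In the worst case they have polynomial size when the gain is below one, and exponential size when it is above one. Below the threshold they also give polynomial-time, globally optimal regularized control.

Three limitations remain. The exponent we prove is large, namely $\exp(O(\Delta^2/(1-\rho)^2))$ in Theorem 1(a), so the guarantees are asymptotic. At $\rho=1$ we show superpolynomial growth but do not determine its rate. Finally, the lower bounds concern linear representations and do not exclude nonlinear critics.

## References

1. Z. Ren, R. Zhang, B. Dai, N. Li. Scalable spectral representations for multi-agent reinforcement learning in network MDPs. arXiv:2410.17221.
2. G. Qu, A. Wierman, N. Li. Scalable reinforcement learning of localized policies for multi-agent networked systems. L4DC, 2020.
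3. G. Qu, Y. Lin, A. Wierman, N. Li. Scalable multi-agent reinforcement learning for networked systems with average reward. NeurIPS, 2020.
4. S. Chakraborty, A. K. Rege, C. Monteleoni, L. Chen. A unified framework for locality in scalable MARL. arXiv:2602.16966.
5. Y. Zhang, G. Qu, P. Xu, Y. Lin, Z. Chen, A. Wierman. Global convergence of localized policy iteration in networked multi-agent reinforcement learning. arXiv:2211.17116.
6. D. Wang, P. Dai, W. Yu, W. Ren. Scalable policy optimization for networked multi-agent reinforcement learning with continuous state-action spaces. arXiv:2607.18554.
7. C. Jin, Z. Yang, Z. Wang, M. I. Jordan. Provably efficient reinforcement learning with linear function approximation. COLT, 2020.
8. C. Guestrin, D. Koller, R. Parr, S. Venkataraman. Efficient solution algorithms for factored MDPs. JAIR 19, 2003.
9. D. Linzner, H. Koeppl. A variational perturbative approach to planning in graph-based Markov decision processes. arXiv:1912.01849.
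10. M. Rigol, T. Bryant, R. R. P. Singh. Numerical linked-cluster approach to quantum lattice models. Phys. Rev. Lett. 97, 2006.
11. A. Barvinok. *Combinatorics and Complexity of Partition Functions*. Springer, 2016.
12. V. Patel, G. Regts. Deterministic polynomial-time approximation algorithms for partition functions and graph polynomials. SIAM J. Comput. 46, 2017.
13. D. S. Wild, Á. M. Alhambra. Classical simulation of short-time quantum dynamics. arXiv:2210.11490.
14. R. L. Dobrushin, S. B. Shlosman. Completely analytical interactions: constructive description. J. Stat. Phys. 46, 1987.
15. S. Shao, K. Shi. Coupling independence implies zero-freeness. arXiv:2610.12456.
16. J. von Neumann. Probabilistic logics and the synthesis of reliable organisms from unreliable components. *Automata Studies*, 1956.
17. A. R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. IEEE Trans. Inf. Theory 39, 1993.
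18. P. Alimonti, V. Kann. Some APX-completeness results for cubic graphs. Theoret. Comput. Sci. 237, 2000.

## Appendix

### A.1 Helper results on mixed differences

Let $X=\prod_vX_v$ be a finite product of standard Borel spaces. Each factor has a measurable metric $\mathsf d_v$ whose nonzero values lie in $[1,\Lambda]$. For a finite signed measure $m$ of mass zero on $X_v$, define
$$\|m\|=\inf\Big\{\int\mathsf d_v\,d\Gamma:\ \Gamma\ge0\text{ finite},\ m=\int(\delta_y-\delta_x)\,\Gamma(dx,dy)\Big\}.$$
This seminorm is at most $\Lambda$ on differences of probability measures. For the discrete metric it equals $\sup_E|m(E)|$.

For a bounded measurable $f$, a set $S$ of coordinates and weights $w_v\ge0$, let
$$\|f\|_S=\sup_{x,y}\frac{\big|\sum_{T\subseteq S}(-1)^{|S\setminus T|}f(y_T,x_{-T})\big|}{\prod_{v\in S}\mathsf d_v(x_v,y_v)},\qquad\Phi_f(w)=\sum_{S\ne\emptyset}\|f\|_S\prod_{v\in S}w_v.$$
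The supremum is over $x_v\neq y_v$ for $v\in S$. For a Markov kernel $K$ into one such factor, define $\|K\|_S$ and $\Phi_K$ in the same way, with the seminorm in place of the absolute value.

Let the $m_v$ have mass zero and the $p_v$ be probability measures. Integrating the definition of $\|f\|_S$ against plans $\Gamma_v$ gives
$$\Big|\int f\,d\Big(\bigotimes_{v\in S}m_v\otimes\bigotimes_{v\notin S}p_v\Big)\Big|\le\|f\|_S\prod_{v\in S}\|m_v\|.\tag{3}$$
Since distances are at least one, $\|K\|_S\le2^{|S|-1}\|K\|_v$ for $v\in S$. If the coordinates on which $K$ depends have total weight $W$, it follows that
$$\partial_v\Phi_K(w)\le e^{2W}\|K\|_v,\qquad\Phi_K(w)\le e^{2W}\sum_vw_v\|K\|_v.\tag{4}$$
A kernel that copies coordinate $v$ has $\Phi_K(w)\le w_v$.

**Lemma 1 (Chain rule).** *Let $K=\bigotimes_uK_u$ be a product kernel between two such spaces. Then, coefficient by coefficient,*
$$\Phi_{Kf}(w)\le\Phi_f\big((\Phi_{K_u}(w))_u\big).$$
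*In particular, the inequality can be differentiated in any $w_v$.*

*Proof.* Fix $S,x,y$. For $t\in[0,1]^S$, let $m_t$ be the law obtained from $x$ by independently replacing each $x_v$, $v\in S$, with $y_v$ with probability $t_v$. Put
$$p_u(t)=m_tK_u,\qquad G(t)=\int f\,d\bigotimes_up_u(t).$$
The polynomial $G$ agrees with $Kf$ at the vertices of the cube. So the mixed difference of $Kf$ equals $\int_{[0,1]^S}\partial_SG\,dt$. By the Leibniz rule,
$$\partial_SG=\sum_\iota\int f\,d\bigotimes_u\partial_{\iota^{-1}(u)}p_u,$$
where $\iota$ ranges over the maps from $S$ to the output coordinates.

For $T\ne\emptyset$, the measure $\partial_Tp_u$ is an average of $T$-differences of $K_u$. It has mass zero and seminorm at most $\|K_u\|_T\prod_{v\in T}\mathsf d_v(x_v,y_v)$. Hence (3) gives
$$\|Kf\|_S\le\sum_\iota\|f\|_{\iota(S)}\prod_{u\in\iota(S)}\|K_u\|_{\iota^{-1}(u)}.$$
This is the coefficient of $\prod_{v\in S}w_v$ on the right of the claim. The remaining coefficients there are nonnegative. ∎

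**Choice of metrics.** In Appendices A.3–A.5, $A_{uj},B_{uj},F_{jk}$ denote $\|P_u\|_{s_j},\|P_u\|_{a_j},\|\pi_j\|_{s_k}$. In the rank-$d$ class we use discrete metrics, so $\Lambda=1$ and nothing changes.

In the Gaussian class, fix a large $t$. Give distinct states the distance $1+\min(t\|s-s'\|,t^2)$, and distinct actions the distance $1+t^2\|a-a'\|$. Transporting $(p-q)^+$ optimally onto $(p-q)^-$ gives $\|p-q\|\le\mathrm{TV}+tW_1$ for states and $\|p-q\|\le 1+t^2W_1$ for actions. Two of our Gaussians with means at distance $b$ have $\mathrm{TV}\le b/\sigma$ and $W_1=b$. With $k_t=1+1/(t\sigma)$, the new entries are therefore at most
$$k_t\max(A_{uj},2R/t),\qquad k_tB_{uj}/t,\qquad\max(1,2R,tF_{jk}),$$
and they vanish outside neighborhoods. So the gain, and the row and column sums of $A$, increase by $O(1/t)$. We fix $t$ so that $\rho<1$ is replaced by $(1+\rho)/2$.

For control we keep the discrete metric on actions. This multiplies $\beta$ by at most $2R(t+1/\sigma)$, which determines $C_0$.

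### A.2 Resummation over clusters

Identify subsets of $[n]$ with points of $\{0,1\}^n$, with discrete metrics. For a set function $h$, let $\hat h(U)=\sum_{T\subseteq U}(-1)^{|U\setminus T|}h(T)$.

**Lemma 2.** *Let $\zeta\in(0,1]$ and $c=e^{-2/\zeta}/2$. There are $\theta_0,\dots,\theta_L\in[0,1]$, depending only on $\zeta$ and $L$, such that $\|h\|_\infty+\Phi_h(\zeta,\dots,\zeta)\le M$ implies*
$$\Big|h([n])-\sum_{|U|\le L}\theta_{|U|}\hat h(U)\Big|\le\frac Mc(1+c)^{-L}.$$

*Proof.* The polynomial $G(t)=\sum_U\hat h(U)t^{|U|}$ is the multi-affine extension of $h$ restricted to the diagonal. On the solid cube, the $U$-derivative of this extension is at most $\|h\|_U$ in absolute value. Taylor expansion shows that $|G|\le M$ at all complex points within $\zeta$ of $[0,1]$.

Let $\psi(u)=-\frac\zeta2\log(1-(1-2c)u)$. It has nonnegative Taylor coefficients, $\psi(0)=0$ and $\psi(1)=1$. For $|u|\le1+c$ we have $|(1-2c)u|\le1-c$. Therefore
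$$-\tfrac\zeta2\log2\le\operatorname{Re}\psi\le1+\tfrac\zeta2\log2,\qquad|\operatorname{Im}\psi|\le\tfrac{\pi\zeta}4,$$
and $|G\circ\psi|\le M$ on this disc. By Cauchy's estimate, the Taylor polynomial of $G\circ\psi$ of degree $L$, evaluated at $1$, is within $M(1+c)^{-L}/c$ of $G(1)=h([n])$. It equals the stated sum, where $\theta_k$ is the sum of the coefficients of $\psi^k$ up to degree $L$. ∎

Let $U_{[i]}$ be the part of $U$ in the $\mathcal G^2$-component of $i$ in $U\cup\{i\}$. Call $h$ *$i$-local* if $h(U)=h(U_{[i]})$ for all $U$.

Suppose $h$ is $i$-local and $v\in U\setminus U_{[i]}$. Then $h(T)=h(T\setminus\{v\})$ for all $T\subseteq U$, so $\hat h(U)=0$. Only clusters therefore contribute in Lemma 2. Replacing each $h(T)$ by $h(T_{[i]})$ and collecting terms defines weights with
$$\sum_{|U|\le L}\theta_{|U|}\hat h(U)=\sum_{U\in\mathcal C_{i,L}}\omega_{i,U}h(U),\qquad\sum_U|\omega_{i,U}|\le2^L|\mathcal C_{i,L}|.\tag{5}$$

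### A.3 Proof of Proposition 1 and the upper bounds in Theorem 1

Add switches $z\in\{0,1\}^n$ to the state, and copy them unchanged at every step. Let $P_u$ be the original kernel if $z_u=1$, and $\delta_{s_u^\circ}$ otherwise. Then $\|P_u\|_{z_u}\le\Lambda$, and $A,B$ are unchanged. Both $P:(z,s,a)\mapsto(z,s')$ and $\pi:(z,s)\mapsto(z,s,a)$ are product kernels.

Put $g=1-\rho$. Give states, switches and actions the weights
$$\eta=\frac g{18\Delta^2\Lambda},\qquad\zeta=\frac{g\eta}{2\Lambda},\qquad\alpha_j=e^{2\Delta\eta}\eta\sum_kF_{jk}\le2\Delta\Lambda\eta.$$
By (4), $\Phi_{\pi_j}\le\alpha_j$ and
$$\Phi_{P_u}\le e^{2(\zeta+\Delta\eta+2\Delta^2\Lambda\eta)}\big(\Lambda\zeta+e^{2\Delta\eta}\rho\eta\big)\le e^{g/2}(1-g/2)\eta\le\eta.$$
Two applications of Lemma 1 give $\Phi_{P\pi f}\le\Phi_f$ at these weights. Also $\Phi_{r_i}\le\eta+\alpha_i+2\eta\alpha_i\le1$. So $Q_i^\pi=\sum_t\gamma^t(P\pi)^tr_i$ has $\Phi\le1/(1-\gamma)$. For fixed $(s,a)$, Lemma 2 then applies to $h(U)=Q_i^{\pi,U}(s,a)$ with $M=2/(1-\gamma)$.

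This $h$ is $i$-local. The law of $s_{U_{[i]}}(1)$ is the same in the subnetworks $U$ and $U_{[i]}$. From time one on, the reward of $i$ and the transitions of $U_{[i]}$ involve only states within distance two of $U_{[i]}\cup\{i\}$. These states either belong to $U_{[i]}$ or are frozen in both subnetworks. Now (5) proves Proposition 1.

Take $L=O(\log\frac1{(1-\gamma)\epsilon})$. By (2), $1+2\Delta^{4L}d^L$ features suffice, which is the upper bound in (a). For (c), the subnetwork $U=N_i^{2H}$ reproduces the rewards of $i$ up to time $H$. So $1+d^{\Delta^{2H}}$ features give error at most $\gamma^H/(1-\gamma)$, as in [1].

In the Gaussian case, let $|U|\le L$, let $u=(f_j)_{j\in U}/\sigma$, and let $\xi$ be standard normal. For $|V|\le1$,
$$\mathbb EV(\sigma(u+\xi))=\mathbb E\big[V(\sigma\xi)\,e^{\langle u,\xi\rangle-\|u\|^2/2}\big].$$
The $k$-th term in the Hermite expansion of the exponential is a polynomial of degree $k$ in $u$. These terms are orthogonal in $\xi$, with squared norms $\|u\|^{2k}/k!$. Truncation at degree $K$ thus has error at most
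$$\Big(\sum_{k>K}\frac{\|u\|^{2k}}{k!}\Big)^{1/2}\le2^{-K/2}e^{LR^2/\sigma^2}.\tag{6}$$
A suitable $K=O(L)$ makes this at most $e^{-L}$ even after multiplication by $2(2\Delta^4)^L$. Each cluster uses at most $2^{K+DL}$ monomials, so the total is $e^{O(L)}$. ∎

### A.4 Mixed differences of the soft maximum

Actions now carry the discrete metric. The *best response* to a product measure $p$ has factors proportional to $\pi_j^\circ e^{q_j/\tau}$, where $q_j=\mathbb E_{p_{-j}}Q$.

**Lemma 3.** *Suppose $\sum_{k\ne j}\|Q\|_{\{a_j,a_k\}}\le\tau$ for all $j$. Then best response is a $\frac14$-contraction in $\max_j\mathrm{TV}$, and its fixed point $p$ is the unique maximizer in (1). If $\mathcal J$ denotes the objective in (1), every product measure $p'$ satisfies*
$$\tfrac34\tau\sum_j\mathrm{KL}(p_j'\|p_j)\le\mathcal J(p)-\mathcal J(p')\le\tfrac54\tau\sum_j\mathrm{KL}(p_j'\|p_j).$$

*Proof.* Write $t_k=\mathrm{TV}(p_k,p_k')$. By (3),
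$$\operatorname{osc}(q_j-q_j')\le\sum_{k\ne j}\|Q\|_{\{a_j,a_k\}}t_k.$$
Tilting a probability measure by $e^u$ moves it by at most $\frac14\operatorname{osc}u$ in TV, because along the tilt the probability of $E$ has derivative $\operatorname{Cov}(1_E,u)$. This proves the contraction.

Now let $p$ be the fixed point. Telescoping twice over the coordinates gives
$$\mathbb E_{p'}Q-\mathbb E_pQ=\sum_j\int q_j\,d(p_j'-p_j)+\mathrm{Rem},\qquad|\mathrm{Rem}|\le\sum_{k<j}\|Q\|_{\{a_j,a_k\}}t_jt_k\le\frac\tau2\sum_jt_j^2.$$
The fixed-point equation gives
$$\tau\mathrm{KL}(p_j'\|\pi_j^\circ)-\tau\mathrm{KL}(p_j\|\pi_j^\circ)=\tau\mathrm{KL}(p_j'\|p_j)+\int q_j\,d(p_j'-p_j).$$
Subtract and apply Pinsker's inequality, $t_j^2\le\frac12\mathrm{KL}(p'_j\|p_j)$. ∎

**Lemma 4.** *Let $Q(x,a)$ be bounded and measurable. Give $x$ the weights $w$ and every action the weight $\alpha\in(0,1]$. Suppose that for all $j$,*
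$$I_j(Q):=\partial_{a_j}\Phi_Q(w,\alpha)-\|Q\|_{a_j}\le\tau\alpha/2.$$
*Then $\sum_{k\ne j}\|Q\|_{\{a_j,a_k\}}\le\tau/2$. Moreover:*

*(i) The maximizer $p(\cdot\mid x)$ satisfies $\Phi_{p_j}(w)\le\alpha$. For any actions $b,b'$, its logits satisfy $\Phi_{q_j(\cdot,b)-q_j(\cdot,b')}(w)\le\tau\alpha/2$.*

*(ii) For every coordinate $v$ of $x$, $\partial_v\Phi_{\mathcal MQ}(w)\le\partial_v\Phi_Q(w,\alpha)$.*

*Proof.* The first claim holds because $I_j(Q)\ge\alpha\sum_{k\ne j}\|Q\|_{\{a_j,a_k\}}$.

(i) By Lemma 3, the best-response iterates from $\pi^\circ$ converge to the maximizer uniformly in $x$. It suffices to show that they preserve the bounds $\Phi_{p_k}(w)\le\alpha$. Assume these bounds, and define the polynomial
$$Z(w)=\frac1\tau\sum_{T\ne\emptyset}\|q_j\|_{T\cup\{a_j\}}\prod_{v\in T}w_v,$$
where $T$ ranges over sets of coordinates of $x$. Apply Lemma 1 to the kernel that copies $(x,a_j)$ and samples the other actions. The terms that are linear in the weight of $a_j$ and nonconstant in $w$ give $Z(w)\le I_j(Q)/\tau\le\alpha/2$. This also implies the logit bound.

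Let $p_j^+$ be the best response. Fix $S,x,y$ and an event $E$. With $m_t$ as in Lemma 1, let $u_t=\tau^{-1}\int q_j\,dm_t$, a function of $a_j$. Let $p_t\propto\pi_j^\circ e^{u_t}$. The mixed difference of $p_j^+(E\mid\cdot)$ equals $\int\partial_Sp_t(E)\,dt$. Near a given $t$,
$$p_{t+\xi}(E)=\frac{\mathbb E_{p_t}[1_Ee^Y]}{1+\mathbb E_{p_t}[e^Y-1]},\qquad Y=\sum_{\emptyset\ne T\subseteq S}(\partial_Tu_t-c_T)\prod_{v\in T}\xi_v,$$
for arbitrary constants $c_T$.

Choose each $c_T$ as the midpoint of the range of $\partial_Tu_t$. The coefficients of $Y$ are then bounded in absolute value by those of $Z/2$, evaluated at $w_v=\xi_v\mathsf d_v(x_v,y_v)$. Expanding the exponentials and the geometric series shows that $e^{Z/2}/(2-e^{Z/2})$ dominates $p_{t+\xi}(E)$ coefficientwise. The derivative $\partial_Sp_t(E)$ is the coefficient of $\prod_{v\in S}\xi_v$. Consequently
$$\Phi_{p_j^+}(w)\le\frac{e^{Z(w)/2}}{2-e^{Z(w)/2}}-1\le2Z(w)\le\alpha,$$
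where the middle inequality uses $Z(w)\le1/2$.

(ii) Replace coordinate $v$ by a new coordinate $e=(x_v,y_v,t)$, where $x_v\ne y_v$ and $t\in[0,1]$. Give $e$ the discrete metric and weight zero. Define
$$Q'=(1-t)Q(x_v,\cdot)+tQ(y_v,\cdot),\qquad G=\frac{Q(y_v,\cdot)-Q(x_v,\cdot)}{\mathsf d_v(x_v,y_v)}.$$
For $e\notin S$ we have $\|Q'\|_S\le\|Q\|_S$ and $\|G\|_S\le\|Q\|_{S\cup\{v\}}$. So (i) applies to the maximizer $p'$ for $Q'$.

The function $t\mapsto\mathcal MQ'$ is convex and Lipschitz, with subgradient $\mathsf d_v(x_v,y_v)\,\mathbb E_{p'}G$. Integrating over $t$ gives $\|\mathcal MQ\|_{S\cup\{v\}}\le\|\mathbb E_{p'}G\|_S$, where $S=\emptyset$ means the sup norm. Summing over $S$ and using Lemma 1,
$$\partial_v\Phi_{\mathcal MQ}(w)\le\|G\|_\infty+\Phi_G(w,\alpha)\le\partial_v\Phi_Q(w,\alpha).\qquad∎$$

### A.5 Proof of Proposition 2 and Theorem 2(a)

Use the switches of Appendix A.3, and let $g=1-\rho$. Define the weights by
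$$\eta+\alpha=\frac g{8\Delta},\qquad\beta\alpha=\Lambda\zeta=\frac{g\eta}4.$$
For each $P_u$, the factor $e^{2W}$ in (4) is at most $e^{g/3}\le1+g/2$. Hence
$$\Phi_{P_u}\le(1+g/2)(\rho\eta+\beta\alpha+\Lambda\zeta)\le\eta.$$

**An invariant of value iteration.** Put $\ell=3/g$ and $\ell'=5\Lambda/(g(1-\gamma))$. We claim that $V\mapsto\mathcal M(r+\gamma PV)$ preserves
$$\partial_{s_j}\Phi_V\le\ell,\qquad\partial_{z_j}\Phi_V\le\ell'\qquad\text{for all }j.\tag{7}$$
Let $Q=r+\gamma PV$. The differentiated chain rule, (4), and the column sums of $A$ and $B$ give
$$\begin{aligned}
\partial_{s_j}\Phi_Q&\le1+2\alpha+(1+g/2)\rho\ell\le\tfrac32+(1-g/2)\ell=\ell,\\
\partial_{z_j}\Phi_Q&\le\gamma\big(\ell'+\tfrac32\Lambda\ell\big)\le\ell',\\
I_j(Q)&\le2\eta+\tfrac32\beta\ell.
\end{aligned}$$
Since $\alpha=g^2/(8\Delta(g+4\beta))$,
$$\frac{2I_j(Q)}\alpha\le\frac{16\beta}g+\frac{72\Delta\beta(g+4\beta)}{g^3}\le\frac{300\Delta\beta(1+\beta)}{g^3}\le\tau.$$
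Lemma 4(ii) now proves the claim.

Value iteration from zero is a sup-norm contraction, so all these bounds pass to its limit. The limit solves the Bellman equation with a unique measurable maximizer. By the usual verification argument it is $V^*$, and the maximizer is the optimal policy. This holds for every $z$.

**Decomposition.** Let $U_1,U_2,\dots$ be the $\mathcal G^2$-components of $U$. The sets $N_{U_l}$ are disjoint. So the subnetwork $U$ is a product of independent control problems, one on each $N_{U_l}$ and one for each remaining agent. Two consequences follow. Logit differences of agent $i$ are $i$-local, and
$$Q^{*,U}-Q^{*,\emptyset}=\sum_l\big(Q^{*,U_l}-Q^{*,\emptyset}\big).\tag{8}$$

**The policy.** Take $h(U)=q_i^U(s,b)-q_i^U(s,b')$. We have $|h|\le\|Q^*\|_{a_i}\le1+\frac32\beta\ell\le1+\tau/2$. Lemma 4(i) gives $\Phi_h(\zeta)\le\tau/2$. Lemma 2 with $M=1+\tau$, together with (5), proves Proposition 2.

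**The $Q$-function.** Take $h(U)=(Q^{*,U}-r)(s,a)/n$. Both $|h|$ and $\Phi_h(\zeta)\le\zeta\ell'$ are at most $1/(1-\gamma)$, so Lemma 2 applies. By (8), $\hat h(U)=0$ for disconnected $U$. At most $2n\Delta^{4L}$ sets remain.

Constants lie in each $\operatorname{span}\phi_j$. So $\operatorname{span}\phi_T\subseteq\operatorname{span}\phi_U$ for $T\subseteq U$, and (2) gives $\hat h(U)\in\operatorname{span}\phi_U$. This proves the rank-$d$ bound.

In the Gaussian case, apply (6) to each $h(T)$. By the decomposition, $V^{*,T}(\cdot,s^\circ_{-T})/n$ has oscillation at most $\Delta L/(n(1-\gamma))$. The total truncation error is therefore independent of $n$. ∎

### A.6 Lower bounds

**The common construction.** Let $b=\lfloor\log_2d\rfloor$, $\Omega=\{\pm1\}^b$ and $\lambda=\min(\rho,1/2)$. A *character* is a product of coordinates, possibly empty. The graph is a rooted tree whose leaves all have depth $T$. From the bottom up, it contains four kinds of agents.

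* Each leaf is a *source*. Its state is redrawn uniformly from $\Omega$ at every step.
* Above each source is a *relay*. It copies the source with probability $\lambda$, and is otherwise uniform on $\Omega$. Its action is in $\{\pm1\}$, and its policy is $a=\chi(s)$ for a character $\chi$.
* Above each relay is a *reader*. Its next state is in $\{\pm1\}$, with mean $\lambda$ times the relay's action.
* The other agents are *gates* with at most three children. A gate's next state is in $\{\pm1\}$, with mean a multi-affine function of its children's states.

All kernels have rank at most $d$, and neighborhoods have size at most five. The rows of $A+BF$ for sources, relays and readers sum to at most $\lambda$. The root $i$ has reward $(1+s_i)/2$.

Partition the sources into groups. Restrict to pairs $(s,a)$ in which all sources in group $l$ have the same state $x_l$, and every other coordinate is fixed. Only the reward at time $T$ depends on $x=(x_l)_l$.

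Observe each agent at the time equal to its height. Given $x$, disjoint subtrees are independent, so each gate applies its multi-affine function to the means of its children. A reader in group $l$ has mean $p\chi(x_l)$ with *amplitude* $p\ge\lambda^2$. In each construction below the root has mean $p_\pi\chi_\pi(x)$ for a character $\chi_\pi$ of $x$. Thus
$$Q_i^\pi(x)=c_\pi+\tfrac12\gamma^Tp_\pi\chi_\pi(x).\tag{9}$$

Suppose that $M$ distinct nonconstant characters occur with $p_\pi\ge p$, and that $\epsilon\le\gamma^Tp/4$. Restrict an approximating space to these inputs, and center its elements under the uniform law of $x$. Each of the $M$ orthonormal characters is then within $L^2$ distance $1/2$ of the resulting space. If $\Pi$ is the orthogonal projection onto it,
$$m_\epsilon\ge\operatorname{tr}\Pi\ge\sum_\chi\|\Pi\chi\|_2^2\ge3M/4.\tag{10}$$
Below, $k$ is a power of two, taken as large as the condition on $\epsilon$ allows.

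**Theorem 1(a).** Use $k$ sources, each in its own group. Join their readers by a complete binary tree of *product gates*, which have mean $\lambda y_1y_2/2$ and row sum $\lambda$. The root amplitude is at least $(\lambda/2)^{3k}$, and $T\le k+2$. Varying the relay policies gives $M=2^{bk}-1$. So $k=\Theta(\log(1/\epsilon))$ in (10), and $2^b\ge\sqrt d$ gives the claim.

**Theorem 1(b).** Add a further kind of agent. A *selector* has two children, and its next state is its own action. Its policy copies the state of one chosen child, so its row sum is one.

Feed each of the $k$ inputs of the preceding product tree from a complete binary tree of selectors over $2^k$ readers. Give every source its own group, and fix a nonconstant character at each relay. Selectors preserve amplitude, $T\le2k+2$, and their choices give $M=2^{k^2}$. Again $k=\Theta(\log(1/\epsilon))$.

**Theorem 1(c).** Put $\delta=\min(\rho-1,1)/7$. An *amplifier* has mean
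$$\frac{1+\delta}3(y_1+y_2+y_3)-2\delta y_1y_2y_3.$$
This lies strictly between $-1$ and $1$, and its row sum is $1+7\delta\le\rho$. Three inputs of mean $p\chi$ give an output of mean $\varphi(p)\chi$, where $\varphi(p)=(1+\delta)p-2\delta p^3$.

The map $\varphi$ increases on $[0,1]$, and $\varphi(p)\ge(1+\delta/2)p$ for $p\le1/2$. So for any $p_0>0$, some number $J=J(\rho,p_0)$ of amplifier levels raises every amplitude $p\ge p_0$ to at least $1/2$. Take $p_0=1/16$.

All relays in a group use the same character. For one group, place $J$ amplifier levels above $3^J$ readers. For $2k$ groups, join the trees for the two halves by a product gate, which gives amplitude at least $1/16$. Then take $3^J$ disjoint copies of this tree, with the same group labels, and place $J$ amplifier levels above them.

For $k$ groups this gives $T=O(1+\log k)$, $p=1/2$ and $M=2^{bk}-1$. Hence $k\ge\epsilon^{-c}$ in (10). All transition probabilities in this example are positive.

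**The Gaussian class.** Use one state coordinate and $x_l\in\{\pm1\}$. Let $[y]$ denote $y$ clipped to $[-1,1]$, and let $\rho'=\min(\rho,3/2)$. Sources, relays, readers, product gates and amplifiers have the respective drifts
$$0,\qquad[y],\qquad a,\qquad\tfrac12[y_1][y_2],\qquad[\rho'(y_1+y_2+y_3)/3].$$
A relay plays $a=[s]$ or $a=1$. The gain is at most $\rho'$. Use the preceding recursion with $(\rho')^J\ge8$, starting from single readers. The root reward is $(1+[s_i])/2$.

By symmetry of the drifts and the noise, each reader or gate has the law of $\chi(x)Y$, where $Y$ is its state at $x=(1,\dots,1)$. Call the agent *bad* if $Y<1/2$.

Consider one stage of the recursion, which has $n_0=2\cdot3^J$ independent inputs. Without noise or bad inputs, its output is exactly $1$. One bad input changes the output by at most $(\rho'/3)^J\le1/4$. The noise within the stage changes it by more than $1/4$ with probability $o(1)$ as $\sigma\to0$, uniformly in the inputs. So if each input is bad with probability at most $q$, the output is bad with probability at most $n_0^2q^2/2+o(1)$.

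For small $\sigma$, the bound $q\le n_0^{-2}$ holds for readers and is preserved by every stage. Thus $\mathbb E[Y]\geq 1/4$ at the root, with $[Y]$ the clipped state. Equations (9) and (10) apply with $p=1/4$, $M=2^k-1$ and $k\ge\epsilon^{-c}$.

**Theorem 2(b).** Use the network of Theorem 1(c), with the reader coefficient changed to $\lambda'=\min(\beta,1/2)$. It is $(\rho,\beta)$-bounded, because each state and each action is read by at most one agent. Only relays have a choice of action, and $\pi_j^\circ$ is uniform.

Give the relays in group $l$ the reward $(1+a\chi_l(s))/2$. Keep the root reward, and set the others to zero. Choose $J$ for
$$p_0=\min\{1/16,\ \lambda\lambda'\tanh(1/(2\tau))\}.$$

Actions do not affect relay states. The actions at time $t$ affect only the relay rewards at time $t$ and the root reward at time $t+T-1$. Let $G(a)\in[0,\gamma^{T-1}]$ be the expectation of the latter, discounted to time $t$. The control problem thus separates over time. On our restricted inputs,
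$$Q^*-r=\text{const}+\gamma\,\mathbb E\Big[\max_{p=\otimes p_j}\big\{\mathbb E_pG-\tau\mathrm{KL}(p\,\|\,p^{s(1)})\big\}\,\Big|\,x\Big],$$
where $p^s$ is the product law with means $\tanh(1/(2\tau))\chi_l(s_j)$.

The maximum is at least $\mathbb E_{p^s}G$. By the Gibbs variational principle and Hoeffding's lemma, it is at most
$$\tau\log\mathbb E_{p^s}e^{G/\tau}\le\mathbb E_{p^s}G+\frac{\gamma^{2T-2}}{8\tau}.$$
For large $T$, it follows that $Q^*-r$ is within $\gamma^T/16$ of a function of the form (9), with character $\prod_l\chi_l(x_l)$ and amplitude at least $1/2$. So (10) applies when $n\epsilon\le\gamma^T/16$.

Since $n\le3^{T+1}$ is polynomial in $k$, we can again take $k\ge\epsilon^{-c}$. This gives $m^{\rm opt}\ge3(2^{bk}-1)/(4n)$, which proves the claim after decreasing $c$. ∎

### A.7 Algorithm analysis

Fix $i$ and $U\in\mathcal C_{i,L}$. At most $K=\Delta L+1$ actions enter $\hat Q_h^U$. For control, the agents outside $N_U\cup\{i\}$ form independent problems, so omitting them changes no logit differences. Let $Q_h,V_h$ be the exact iterates of the reduced problem, and put $\bar V=K/(1-\gamma)+1$.

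**Statistical error.** Consider $M_s$ i.i.d. vectors of Euclidean norm at most one. By McDiarmid's inequality, with probability at least $1-\delta'$ their average is within
$$\xi=\big(1+\sqrt{2\log(1/\delta')}\big)/\sqrt{M_s}$$
of its mean. In particular $\|\hat\Sigma_j-\Sigma_j\|\le\xi$. If $\xi\le\lambda_0/2$, then $\|\hat\Sigma_j^{-1}\|\le2/\lambda_0$ and $\|\hat\Sigma_j^{-1}-\Sigma_j^{-1}\|\le2\xi/\lambda_0^2$.

Condition on the batches before round $h$, and suppose $|\hat V_{h-1}|\le\bar V$. Let $w=\int\hat V_{h-1}\,d\bigotimes_{j\in U}\mu_j$, so that $\langle\phi_U,w\rangle$ is the exact one-step expectation of $\hat V_{h-1}$. The spliced transitions are independent, and therefore
$$\mathbb E\Big[\hat V_{h-1}\big((y_j^{m,j})_j\big)\bigotimes_j\phi_j(x^{m,j})\Big]=\Big(\bigotimes_j\Sigma_j\Big)w.$$
The empirical average is within $\bar V\xi$ of this vector, whose norm is at most $\bar V$. Telescoping the tensor product of the inverses gives
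$$\|\hat w_h-w\|\le e_0:=(L+1)(2/\lambda_0)^{L+1}\bar V\xi.$$

Take $\delta'=\delta/(4nH\Delta^{4L})$ and a union bound over agents, clusters and rounds. Both $\pi$-averaging and $\mathcal M$ are nonexpansive in sup norm. If $e_0\le1-\gamma$, induction gives $\|\hat Q_h^U-Q_h\|_\infty\le e_0/(1-\gamma)$ and $|\hat V_h|\le\bar V$. So $\hat Q_H^U$ is within
$$e:=\frac{e_0}{1-\gamma}+\gamma^H\bar V$$
of the exact fixed point.

**Parameters.** Choose $L$ so that the error in Proposition 1 or 2 is at most $(1-\gamma)\epsilon/4$. Choose $H$ and $M_s$ so that
$$e\le\frac{(1-\gamma)\epsilon}{24(2\Delta^4)^L},\qquad\text{and, for control,}\qquad e\le\frac\tau{8K}.$$
This needs $H=O(L/(1-\gamma))$ and $M_s=(2/\lambda_0)^{O(L)}\log(2n/\delta)$. The total $(1+HL)M_s$ is at most $N$. Summing the errors against the weights proves Theorem 3.

**Policy error.** By Appendix A.5 and Lemma 4, the exact iterates and their limit satisfy $\sum_{k\ne j}\|Q\|_{\{a_j,a_k\}}\le\tau/2$. For the estimates, this sum is at most $\tau/2+4Ke\le\tau$. So Lemma 3 applies to them too.

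Fix a state, and let $o=\max_j\operatorname{osc}(\hat q_j^U-q_j^U)$. The estimates in the proof of Lemma 3 give
$$o\le2e+\frac\tau2\cdot\frac o{4\tau},$$
so $o\le3e$. With Proposition 2, the logit of $\hat\pi_i$ differs from the optimal logit by at most $(1-\gamma)\epsilon/2$ in oscillation. Hence $\tau\mathrm{KL}(\hat\pi_i\|\pi_i^*)\le(1-\gamma)\epsilon/2$ at every state.

Now apply Lemma 3 to $Q^*$. One step of $\hat\pi$, followed by optimal play, loses at most $\frac58n(1-\gamma)\epsilon$. Summing the discounted losses gives $V^*-V^{\hat\pi}\le n\epsilon$.

**Locality and running time.** Every $N_U$ with $U\in\mathcal C_{i,L}$ lies within distance $2L+1$ of $i$. Each agent handles at most $2\Delta^{4L}$ clusters, each with at most $d^L$ features and $\bar A^K$ joint actions. By Lemma 3, best response computes each soft maximum and logit at a geometric rate, and its residual error can be absorbed into $e_0$. This gives the stated operation count and proves Theorem 4. ∎
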